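\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\def\sgn{\operatorname{sgn}}
\def\dist{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{THE ORACLE COMPLEXITY OF BISECTING WIDTHS OF CONVEX BODIES IN HIGH DIMENSION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Borsuk-Ulam's theorem implies, as Kawasaki showed, that any $n$ convex bodies in $\R^n$ admit a hyperplane which halves the width of each body in its normal direction. We determine how many linear optimizations over the bodies are needed to find such a hyperplane with relative error $\eps$. For all $n\ge3$ and $0<\eps\le c$, the number lies between $(c/\eps)^{(n-2)/2}$ and $(C/\eps)^{(n-2)/2}$, where $c,C>0$ do not depend on the dimension. In particular, exponentially many are needed for a small constant error. The lower bound holds for randomized algorithms, even if all the bodies are strictly convex and nearly ellipsoids, and only two of them are unknown.
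\end{abstract}

\section{Introduction}

Borsuk-Ulam's theorem \cite{Borsuk} guarantees a zero of every continuous odd mapping $S^n\to\R^n$, but it does not say how to find one. Kawasaki \cite{Kawasaki} applied it to the optimal-value functions of $n$ parametrized nonlinear programs. For the objective function $\ip ux$, he obtained an analogue of the ham-sandwich theorem in which volume is replaced by width.

Let $A_1,\dots,A_n\subset\R^n$ be convex bodies, that is, compact convex sets with non-empty interior. Put
\[
h_i(u)=\max_{x\in A_i}\ip ux,\quad w_i(u)=h_i(u)+h_i(-u),\quad
\mu_i(u)=\frac{h_i(u)-h_i(-u)}2 .
\]
A hyperplane $\ip ux=t$ $(u\ne0)$ which meets $A_i$ divides the width $w_i(u)$ into two parts, whose difference is $2(\mu_i(u)-t)$. We call a hyperplane an \textit{$\eps$-bisector} if
\begin{equation}\label{bisector}
2|\mu_i(u)-t|\le\eps\,w_i(u)\qquad(i=1,\dots,n).
\end{equation}
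By \cite[Theorem 4.1]{Kawasaki}, a $0$-bisector always exists.

We ask how far this theorem can be made constructive. A \textit{query} is a vector $u\ne0$, and its answer consists of a maximizer and a minimizer of $\ip ux$ on each $A_i$. Only queries are counted, and all other computation is free. One query verifies (\ref{bisector}). If the bodies are ellipsoids, one query also finds a bisector, because it reveals the centers. We prove that for general convex bodies the worst-case number of queries $Q(n,\eps)$, whether deterministic or randomized, satisfies
\begin{equation}\label{main}
(c/\eps)^{(n-2)/2}\le Q(n,\eps)\le(C/\eps)^{(n-2)/2}\qquad(n\ge3,\ 0<\eps\le c)
\end{equation}
with absolute constants $c,C>0$. Hence $Q(n,\eps)=2^{\Theta(n)}$ for each fixed $\eps<c$. For comparison, $e^{O(n)}\eps^{-(n-1)/2}$ vertices suffice to approximate an entire convex body within relative error $\eps$ \cite{NNR}. Our hard bodies are strictly convex, so they are also instances of Theorems 3.1 and 3.2 of \cite{Kawasaki}.

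The closest earlier results concern Brouwer's theorem. Hirsch, Papadimitriou and Vavasis \cite{HPV} obtained exponential lower bounds by hiding a fixed point at the end of a tube. On a $d$-dimensional grid of side $N$ with $d$ fixed, the deterministic complexity is $\Theta(N^{d-1})$ by Chen and Deng \cite{CD}. Chen and Teng \cite{CT} proved the randomized lower bound $(N/C^d)^{d-1}$. Rubinstein \cite{Rubinstein} used error-correcting codes to treat a constant error in the Euclidean norm. For Borsuk-Ulam's theorem, see \cite{DFH} on query bounds for consensus halving with a fixed number of agents, and \cite{DFHM} on the PPA-hardness of approximate ham-sandwich cuts.

Those query bounds concern general Lipschitz or discrete data. Here each equation must come from a convex body, and its error is measured against the width of that body. This restricts second derivatives, and the main difficulty is to meet the restriction without losing a power of $n$ in $\eps$. Any such loss would leave no bound for a constant error. We separate the tubes in the mean-square norm, following Rubinstein's idea, and we give each equation its own ellipsoid. To obtain the exact exponent at the same time, we embed a Tseitin parity problem on an expander (cf.\ \cite{Urquhart}). Parity can be encoded because a passage to the antipode reverses orientation, a device known from \cite{ABB}.

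In Section 2, we prove a lower bound for the parity problem. In Section 3, we draw its graph by well-separated tubes. In Section 4, we turn the drawing into convex bodies and prove the lower bound in (\ref{main}). In Section 5, we prove the upper bound.

Throughout, $n\ge3$, $m=n-2$, $k=n-3$ and $[N]=\{1,\dots,N\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For $x\in\R^k$ we write $\|x\|^2=\frac1k\sum_jx_j^2$, with $\|x\|=0$ if $k=0$. The ball $\|x\|\le r$ has volume at most $(5r)^k$.

\section{Parity Problem on an Expander}

In this section, we define a graph of bounded degree in which a hidden vertex is hard to find.

Let $N$ be a perfect square, larger than a suitable absolute constant. By the theorem of Margulis and Gabber--Galil \cite[Section 8]{HLW}, there are an absolute constant $\gamma>0$ and permutations $\sigma_1,\dots,\sigma_4$ of $[N]$ with the following property. In the multigraph with edges $\{a,\sigma_r(a)\}$, at least $\gamma|X|(1-|X|/N)$ edges leave each set $X\subset[N]$.

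The multigraph $\Gamma$ has a \textit{root} and the vertices $(a,j)\in[N]^m\times[m]$. Its edges, each written from its tail to its head, are
\begin{enumerate}
\item[(a)] $(a,j)\to(a',j)$ for $r=1,\dots,4$, where $a'$ results from applying $\sigma_r$ to the $j$-th coordinate of $a$;
\item[(b)] $(a,j)\to(a,j+1)$ for $j<m$;
\item[(c)] one further loop at each $(a,j)$;
\item[(d)] one edge from the root to $((1,\dots,1),1)$.
\end{enumerate}
All degrees are at most $13$. For integer weights $f$ on the edges, let $d_f(v)$ be the sum of the weights at the vertex $v$. This sum ignores directions and counts loops twice. We call $f$ \textit{admissible} if $|f|\le5$, $d_f=1$ at the root and at one other vertex, called the \textit{target}, and $d_f=0$ elsewhere. A \textit{probe} of a vertex reveals the weights of its edges.

\begin{lemma}\label{lem:parity}
There are an absolute constant $c_1>0$ and a distribution on admissible weights such that any deterministic procedure making at most $c_1N^m/m$ probes has probability at most $1/100$ of probing the target.
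\end{lemma}
\begin{proof}
Put $M=N^m$. Let $\Gamma_0$ be the multigraph on $[N]^m$ with the edges $\{a,a'\}$ from (a). The Efron--Stein inequality for the indicator of $X\subset[N]^m$ gives
\[
|X|\Bigl(1-\frac{|X|}M\Bigr)\le\sum_{L}|X\cap L|\Bigl(1-\frac{|X\cap L|}N\Bigr)\le\frac{|\partial X|}\gamma .
\]
Here $L$ runs over the axis-parallel lines, and $\partial X$ is the set of edges leaving $X$. Delete a set $S$ of vertices from $\Gamma_0$, and sum this inequality over the remaining components. The largest component $X$ satisfies
\[
(M-|S|)(1-|X|/M)\le8m|S|/\gamma .
\]
Hence $\Gamma_0$ is connected, and $|X|\ge0.99M$ if $|S|\le c_1M/m$ with $c_1$ small.

Choose $a^*\in[N]^m$ uniformly. On the edges of types (a), (b) and (d), choose weights $f_0\in\{0,1\}$ uniformly subject to the condition that $d_{f_0}$ is odd exactly at the root and at $(a^*,1)$. Since $\Gamma$ is connected, the number of choices is positive and independent of $a^*$. Give the loop (c) at $v$ the weight $-\lfloor d_{f_0}(v)/2\rfloor$. The resulting $f$ is admissible with target $(a^*,1)$, and probing $f$ is equivalent to probing $f_0$.

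Let $S_t$ be the set of all $a$ such that some $(a,j)$ is among the first $t$ probes. Let $X_t$ be the largest component of $\Gamma_0-S_t$. Then $X_{t+1}\subset X_t$, and $X_{t+1}$ is determined by the first $t$ answers. For $a,a'\in X_t$, there is a path of unprobed vertices from $(a,1)$ to $(a',1)$. Flipping $f_0$ along it exchanges these two targets and preserves the first $t$ answers. So, given these answers, all points of $X_t$ are equally likely to be $a^*$. It follows that the expectation of $\mathbf 1[a^*\in X_t]/|X_t|$ does not depend on $t$, and it equals $1/M$ for $t=0$. Since $|X_t|\ge0.99M$, we get $\Pr[a^*\in X_t]\ge0.99$. In this event the target has not been probed.
\end{proof}

\section{Drawing of the Graph}

In this section, we draw $\Gamma$ in a space of dimension $n-1$. The drawing is a thick embedding in the spirit of Kolmogorov and Barzdin \cite{KB}, and its thickness in the norm $\|\cdot\|$ is independent of $n$.

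Put $T=100N$ and $R=T/\pi$. Let $B=(\R/2T\mathbb Z)\times\R$ be the flat cylinder with points $b=(s,y)$. We call $s$ the \textit{time}. On $\Omega=B\times\R^k$, define the antipodal mapping
\[
\iota(s,y,x)=(s+T,-y,-x).
\]
It also acts on $B$. Put $o=(0,R)\in B$.

We place the vertex $(a,j)$ at time $0$ and $(y,x)=a$, and the root at $(o,0)$. Each edge $v\to v'$ becomes a \textit{wire}, which is a sequence of \textit{nodes} at times $0,1,\dots,T$. Its first node is $v$, its last node is $\iota v'$, and its other nodes belong to this wire alone. The positions of the nodes are chosen in three steps.

(i) For an edge from $(a,j)$ to $(a',j')$, the \textit{nominal position} $(y,x)\in\R^m$ at time $s$ has the coordinates
\begin{equation}\label{nominal}
\min\{a_l,\ T-s-a'_l\}\qquad(l=1,\dots,m).
\end{equation}
For the edge (d), we interpolate linearly between its ends. In both cases each coordinate changes by at most $1$ per unit time.

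(ii) Color the edges by $1,\dots,25$ so that distinct edges with a common vertex have distinct colors. At times $1,\dots,T-1$, add ten times the color to $y$.

(iii) To the position of each node at times $0,\dots,T-1$, except the root, add a \textit{shift} from $[0,1]^m$. The nodes at time $T$ remain the antipodes of those at time $0$.

We fill the times from $T$ to $2T$ with the images of the wires under $\iota$. Two consecutive nodes $p,q$ of a wire or of its image form a \textit{link} $\ell$. Their time interval is the \textit{slab} of $\ell$. Write $p=(b_p,z_p)$ and $b_p=(s_p,y_p)$. Let $I_\ell\subset B$ be the segment $[b_p,b_q]$, which lies on the graph of an affine function $y_\ell(s)$. For $s$ near the slab, put
\[
z_\ell(s)=z_p+\alpha(s-s_p)(z_q-z_p),
\]
where $\alpha$ is a fixed smooth monotone function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. The slope of $y_\ell$ and the first two derivatives of every coordinate of $z_\ell$ are bounded by $C$. For $\eta>0$, the \textit{tube} of $\ell$ is
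\[
U_\ell=\{(b,x)\in\Omega\mid\dist(b,I_\ell)\le4\eta,\ \|x-z_\ell(s)\|\le4\eta\}.
\]

\begin{lemma}\label{lem:draw}
For some absolute constant $\eta\in(0,1/100)$, the shifts can be chosen so that the following hold.
\begin{enumerate}
\item[(1)] Each point of $\Omega$ lies in at most $C$ tubes.
\item[(2)] If $(s,y,x)\in U_\ell\cap U_{\ell'}$, then $z_\ell=z_{\ell'}$ near $s$.
\item[(3)] On every tube we have $|y|\le2R$ and $\|x\|\le R$, and all coordinates of $z_\ell$ lie in $[-R,R]$.
\item[(4)] If $(b,x)\in U_\ell$ and $|b-o|\le2\eta$, then $\ell$ is the unique link at the root, and $z_\ell(s)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Properties (3) and (4) hold for all shifts. Indeed, the coordinates of every $z_\ell$ are at most $N+1$ in absolute value, and $|y|\le R+251$ on every segment. In the two slabs adjacent to time $0$, all segments except the one at the root have $|y|\le N+251<R-1$.

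Call two links in the same slab of $[0,T]$ \textit{close} if their nominal positions at the beginning of the slab satisfy $|\Delta y|\le1000$ and $\|\Delta x\|\le1000$. Links of one slab which are not close satisfy $|y_\ell-y_{\ell'}|>1$ or $\|z_\ell-z_{\ell'}\|>1$ throughout the slab.

The edges (a), (b) and (c) form at most $6m$ families, in each of which $a\mapsto a'$ permutes the values of each coordinate separately. By (\ref{nominal}), at most $2^m$ wires of one family have a given nominal position at a given time. These positions are integer points. By comparing volumes, any translate of $\{|y|\le1000,\ \|x\|\le1000\}$ contains at most $C^m$ integer points. So each link is close to at most $C^m$ others. For $k=0$ this proves (1), and (2) is trivial.

Let $k\ge1$, and choose the shifts independently and uniformly. Fix $\delta\in(0,1)$. For two close links $\ell,\ell'$ without a common node, consider the event that
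\begin{equation}\label{bad}
|y_\ell(s)-y_{\ell'}(s)|\le\delta\quad\mbox{and}\quad\|z_\ell(s)-z_{\ell'}(s)\|\le\delta
\end{equation}
for some $s$ in their slab. In this event, (\ref{bad}) holds with $C\delta$ in place of $\delta$ at one of $2/\delta$ or fewer fixed times. One of the links, say $\ell$, does not contain the root. At a fixed time, the coordinates of $(y_\ell,z_\ell)$ are independent of each other and of $\ell'$, and each has density at most $2$. So the event has probability at most
\[
(2/\delta)\cdot C\delta\cdot(C\delta)^k\le(C'\delta)^k,
\]
where $C'$ is absolute. The event depends on at most four shifts, and each shift affects at most $13$ links in $[0,T]$. Since $m\le2k$, it shares a shift with at most $C^k$ other events. The Lov\'asz local lemma \cite[Chapter 5]{AS} says that events of probability at most $p$, each mutually independent of all but $D$ others, can all be avoided if $ep(D+1)\le1$. It applies for a small absolute $\delta$. Thus we can fix the shifts so that (\ref{bad}) never holds for node-disjoint links of one slab. By symmetry this is also true in $[T,2T]$.

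Two distinct nodes with the same time belong to node-disjoint links of one slab. At times $0$ and $T$ this is because every vertex is a tail. At other times we use a slab which does not touch $0$ or $T$. Hence such nodes are also separated by more than $\delta$, in $y$ or in $\|\cdot\|$.

Now let $\eta$ be small compared with $\delta$, and let $(s,y,x)\in U_\ell\cap U_{\ell'}$ with $\ell\ne\ell'$. The two slabs have a common time within $4\eta$ of $s$, at which (\ref{bad}) holds. So the links share a node $p$, which proves (1). If the slabs differ, then $|s-s_p|\le4\eta$. If they coincide, then $p$ is a vertex or its antipode, and the slopes of $y_\ell$ and $y_{\ell'}$ differ by at least $1$ because of step (ii). Then $|s-s_p|\le C\eta<1/4$. In both cases $z_\ell=z_{\ell'}=z_p$ near $s$.
\end{proof}

We fix such a drawing, which does not depend on any weights. Let $U$ be the union of the tubes. By (2), the functions $z_\ell$ define a single function $z=(z_1,\dots,z_k)$ on $U$. Define $V_\ell$ in the same way as $U_\ell$, with $2\eta$ in place of $4\eta$, and let $V$ be the union of the sets $V_\ell$.

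\section{Construction of the Convex Bodies}

In this section, we construct $n-1$ odd functions which are simultaneously small only near the target and its antipode. We then realize them by convex bodies. The first $k$ functions push a point of $V$ onto the surface $x=z$. The last two are the real and imaginary parts of a function which carries the weights.

For a tangent vector $\xi=(\xi_s,\xi_y,\xi_x)$ of $\Omega$, put
\[
|\xi|_0^2=\xi_s^2+\xi_y^2+\|\xi_x\|^2,\qquad|\xi|_j^2=|\xi|_0^2+(\xi_x)_j^2\quad(j=1,\dots,k).
\]
A smooth function $\Phi$ is \textit{$j$-tame} if $|D^l\Phi(\xi,\dots,\xi)|\le C|\xi|_j^l$ for $l=0,1,2$. Sums and products of boundedly many $j$-tame functions are $j$-tame, and a $0$-tame function is $j$-tame. By the bounds on the derivatives of $z_\ell$, the function $\|x-z_\ell(s)\|^2$ is $0$-tame on $U_\ell$, and $\tanh(x_j-z_{\ell,j}(s))$ is $j$-tame there.

We fix two smooth cutoff functions with values in $[0,1]$. The function $\chi$ equals $1$ on $[0,\eta]$ and $0$ on $[2\eta,\infty)$. The even function $\kappa$ equals $1$ on $[-2,2]$ and $0$ outside $[-3,3]$. We use the local coordinate $\zeta=s+\ii y$ on $B$, and write $\sgn\zeta=\zeta/|\zeta|$.

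First we define an odd function on $B$. Fix smooth real functions $\phi_1,\phi_2$ which change sign under $\theta\mapsto\theta+\pi$. We require that $|\phi_1|\le1$, that $\phi_2$ vanishes only on $\pi\mathbb Z$, and that $\phi_1(\theta)=1$ and $\phi_2(\theta)=\theta$ near $0$. Put
\[
\omega(s,y)=y-R\,\kappa(y/R)\bigl(\phi_1(s/R)-\ii\phi_2(s/R)\bigr),\qquad P_0=\sgn\omega .
\]
The only zeros of $\omega$ are $o$ and $\iota o$, and $\omega=\ii\,\overline{(\zeta-\zeta_o)}$ on the unit disc around $o$. Moreover, $\omega/R$ is a fixed function of $(s/R,y/R)$. Hence $P_0$ is $0$-tame at distance at least $\eta$ from the two zeros. It equals $\sgn y$ for $|y|\ge3R$. The function
\[
G_0=\bigl(1-\chi(|b-o|)-\chi(|b-\iota o|)\bigr)P_0
\]
is $0$-tame and odd with respect to $\iota$.

Next let $f$ be admissible. For a link $\ell$ from $p$ to $q$ in $[0,T]$, take a $0$-tame real function $\chi_\ell(b)$ which equals $1$ within distance $\eta$ of $I_\ell$ and $0$ beyond distance $2\eta$. Off $I_\ell$, put
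\[
P_\ell=\exp\Bigl(\ii\,\chi_\ell\operatorname{Arg}\frac{\zeta-\zeta_p}{\zeta-\zeta_q}\Bigr),
\]
with the principal argument. Within distance $\eta$ of $I_\ell$ we have
\begin{equation}\label{vortex}
P_\ell=\sgn(\zeta-\zeta_p)\,\sgn(\zeta-\zeta_q)^{-1}.
\end{equation}
So $P_\ell$ extends smoothly to $B\setminus\{b_p,b_q\}$, and it is $0$-tame at distance at least $\eta$ from these two points.

Put $L_\ell=P_\ell^{f(e)}$, where $e$ is the edge to which $\ell$ belongs. There is one exception. For the first link $\ell^*$ of the loop (c) at the target $v$, we also multiply by $1-\chi(|b-b_v|)$. For the antipodal links, put $L_{\iota\ell}=L_\ell\circ\iota$. Every $L_\ell$ equals $1$ beyond distance $2\eta$ from $I_\ell$. On $U$, define
\[
G_1=P_0\prod_{\ell:\ (b,x)\in U_\ell}L_\ell,\qquad G=G_0+\chi(\|x-z\|)(G_1-G_0),
\]
where the last term is zero wherever its cutoff is zero. Outside $U$, put $G=G_0$.

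\begin{lemma}\label{lem:G}
The singularities of $G_1$ in $V$ are removable, and the following hold.
\begin{enumerate}
\item[(1)] $G=G_0$ outside $V$.
\item[(2)] $G$ is odd and $0$-tame.
\item[(3)] $|G_1|=1$ on $V\setminus(U_{\ell^*}\cup U_{\iota\ell^*})$.
\item[(4)] Near any point, $G$ is determined by probing the tails of the edges whose tubes contain that point.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $(b,x)\in U\setminus V$ and $\|x-z\|\le2\eta$. Then $\dist(b,I_\ell)>2\eta$ for every tube containing this point, so $G_1=P_0$. By Lemma \ref{lem:draw} (4), $b$ is farther than $2\eta$ from $o$ and $\iota o$. Hence $P_0=G_0$ at $b$.

(2) Oddness follows from the symmetry of the construction. Let $(b,x)\in V$, and let $E$ be the set of links whose tubes contain it. Since tubes are closed, nearby points lie in no other tubes. By Lemma \ref{lem:draw} (2), a nearby point can leave $U_\ell$ $(\ell\in E)$ only by being farther than $4\eta$ from $I_\ell$, where $L_\ell=1$. So near $(b,x)$ we have
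\begin{equation}\label{local}
G_1=P_0\prod_{\ell\in E}L_\ell,\qquad|E|\le C.
\end{equation}

Suppose that a node $p$ of a link in $E$ satisfies $|b-b_p|<\eta$. Then all links at $p$ belong to $E$, since they all have $z_\ell(s)=z_p$. By (\ref{vortex}), each contributes a power of $\sgn(\zeta-\zeta_p)$ times a $0$-tame factor. We add up the exponents.

At an interior node of a wire, the two exponents cancel. At a vertex $v$, an edge $e$ with tail $v$ contributes $f(e)$. An edge $e$ with head $v$ contributes $-f(e)$ at $\iota v$. Since $\iota$ acts on $B$ by $\zeta\mapsto\bar\zeta+T$, its antipodal wire contributes $+f(e)$ at $v$. So the total exponent at $v$ is $d_f(v)$, which is zero except at the root and the target.

At the root, the exponent $1$ cancels the singularity of $P_0$. By Lemma \ref{lem:draw} (4), this happens whenever $|b-o|<\eta$. At the target, $L_{\ell^*}$ vanishes on the whole disc of radius $\eta$. The antipodes of the vertices follow by symmetry. All remaining factors in (\ref{local}) are $0$-tame at $b$, and so is $\chi(\|x-z\|)$. This proves the removability and (2).

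Finally, (3) and (4) follow from (1) and (\ref{local}). Note that a probe reveals whether the probed vertex is the target.
\end{proof}

We turn to the other $k$ functions. Take $0$-tame functions $\beta_\ell:\Omega\to[0,1]$ which equal $1$ on $V_\ell$, are supported in the interior of $U_\ell$, and satisfy $\beta_{\iota\ell}=\beta_\ell\circ\iota$. A product of a cutoff in $b$ and a cutoff in $\|x-z_\ell\|^2$ will do. Then $\beta=1-\prod_\ell(1-\beta_\ell)$ is $0$-tame by Lemma \ref{lem:draw} (1). For $j=1,\dots,k$, put
\begin{align*}
F_j^0&=\tanh\frac{Rx_j}{(R^2+y^2+\|x\|^2+x_j^2)^{1/2}},\\
F_j&=F_j^0+\beta\,\kappa(x_j/R)\bigl(\tanh(x_j-z_j)-F_j^0\bigr).
\end{align*}
These functions are odd, $j$-tame and independent of $f$.

Now write $u=(u_1,u_2,u_3,\tilde u)\in\R^3\times\R^k=\R^n$, and put
\[
r(u)^2=u_1^2+u_2^2+u_3^2,\quad q_0(u)^2=r(u)^2+\|\tilde u\|^2,\quad q_j(u)^2=q_0(u)^2+\tilde u_j^2 .
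\]
Each $q_j$ is a Euclidean norm on $\R^n$. We identify $(s,y,x)\in\Omega$ with the ray through
\[
(R\cos(s/R),\ R\sin(s/R),\ y,\ x).
\]
These rays cover the set $(u_1,u_2)\ne0$, and $\iota$ becomes $u\mapsto-u$. So $F_j$ and $G$ become odd functions of $u$, positively homogeneous of degree $0$. We extend $F_j$ to $\R^n\setminus\{0\}$ by the formula $F_j^0=\tanh(R\tilde u_j/q_j)$. We extend $G$ to the set $r>0$ by the value $\sgn u_3$. Finally, we put $\hat G=\kappa(\|\tilde u\|/r)\,G$, with $\hat G=0$ where $r=0$.

\begin{lemma}\label{lem:sphere}
The functions $F_j$ and $\hat G$ are smooth on $\R^n\setminus\{0\}$ and satisfy the following.
\begin{enumerate}
\item[(1)] Let $(\Phi,q)$ be $(F_j,q_j)$ or $(\hat G,q_0)$. If $q(u)=q(\xi)=1$, then $|D^l\Phi(u)(\xi,\dots,\xi)|\le CR^l$ for $l=0,1,2$.
\item[(2)] There is an absolute constant $c_2>0$ with the following property. If $|\hat G(u)|\le c_2$ and $|F_j(u)|\le c_2$ for all $j$, then the ray of $u$ lies in $U_{\ell^*}\cup U_{\iota\ell^*}$.
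\end{enumerate}
\end{lemma}
\begin{proof}
(1) Smoothness and the bound are clear for $F_j^0$, because $|\tilde u_j|\le q_j$. On the support of $F_j-F_j^0$ we have $|y|\le2R$, $\|x\|\le R$ and $|x_j|\le3R$. Hence $q_j\le C(u_1^2+u_2^2)^{1/2}$ there. At such a point with $q_j=1$, the first two derivatives of $u\mapsto(s,y,x)$ have norm at most $CR$, measured from $q_j$ to $|\cdot|_j$. The claim for $F_j$ follows from the chain rule.

The same argument with $q_0$ applies to $G-G_0$. The function $G_0$ depends only on $(u_1,u_2,u_3)$ and is locally constant for $|y|>3R$. So it satisfies the bound with $r$ in place of $q$. On the support of $\kappa(\|\tilde u\|/r)$ we have $r\le q_0\le4r$, and this cutoff has bounded derivatives where $q_0=1$. The claim for $\hat G$ follows.

(2) Suppose that $\|\tilde u\|>2r$. Then the ray of $u$ is not in $U$. For an index $j$ with $|\tilde u_j|$ largest, we have $q_j\le2|\tilde u_j|$, so $|F_j|\ge\tanh(R/2)$. This is impossible for small $c_2$. Hence $\|\tilde u\|\le2r$ and $\hat G=G$. Since $|G|=1$ where $u_1=u_2=0$, the ray of $u$ is a point $(b,x)\in\Omega$.

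Either $(b,x)\in V$ or $|G_0(b)|<1$, and in both cases $|y|\le2R$. Then $\|x\|\le CR$, and therefore
\begin{equation}\label{default}
|F_j^0|\ge c\min\{1,|x_j|\}.
\end{equation}
Also $F_j^0$ has the sign of $x_j$.

(i) Suppose that $(b,x)\notin V$. By symmetry we may assume $|b-o|<2\eta$. By Lemma \ref{lem:draw} (4), $F_j$ is a convex combination of $F_j^0$ and $\tanh x_j$. For small $c_2$, (\ref{default}) gives $|x_j|\le\eta$ for all $j$. Then $(b,x)\in V_\ell$ for the link $\ell$ at the root, a contradiction.

(ii) Hence $(b,x)\in V$, and $\beta=1$. If $|x_j|>2R$, then $F_j^0$ and $\tanh(x_j-z_j)$ have the same sign and are bounded away from $0$, which is impossible. So $F_j=\tanh(x_j-z_j)$ for all $j$. For small $c_2$ this gives $\|x-z\|\le\eta$, and thus $G=G_1$. Now apply Lemma \ref{lem:G} (3).
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $0<\eps\le c$, there is a finite family of tuples $(A_1,\dots,A_n)$ with the following properties.
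\begin{enumerate}
\item[(1)] Each $A_i$ is a strictly convex body, and $(1-C\eps)E_i\subset A_i\subset(1+C\eps)E_i$ for an ellipsoid $E_i$ centered at the origin.
\item[(2)] The bodies $A_1,\dots,A_{n-2}$ and all the $E_i$ are the same throughout the family.
\item[(3)] Any randomized algorithm which finds an $\eps$-bisector with probability at least $1/2$ for every member makes at least $(c/\eps)^{(n-2)/2}$ queries in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\Phi,q)$ run through the $n$ pairs
\[
(F_1,q_1),\dots,(F_k,q_k),\quad(0,q_0),\quad(\operatorname{Re}\hat G,q_0),\quad(\operatorname{Im}\hat G,q_0).
\]
For each pair, put $h=q(1+\rho\Phi)$, where $\rho=c_3/R^2$. If $q(u)=q(\xi)=1$ and $\xi$ is $q$-orthogonal to $u$, then Lemma \ref{lem:sphere} (1) gives
\[
D^2h(u)(\xi,\xi)=1+\rho\bigl(\Phi(u)+D^2\Phi(u)(\xi,\xi)\bigr)\ge\tfrac12
\]
for a small absolute $c_3$. By homogeneity, $u$ lies in the kernel of $D^2h(u)$. So $h$ is convex, and it is positive and smooth away from $0$. Therefore it is the support function of a strictly convex body, on which $\ip ux$ has the unique maximizer $\nabla h(u)$. Letting $f$ vary, we obtain the family. Let $E_i$ be the ellipsoid with support function $q$. Then (2) holds.

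Since $\Phi$ is odd, the body has $w=2q$ and $\mu=\rho q\Phi$. Let $(u,t)$ satisfy (\ref{bisector}). The pair $(0,q_0)$ gives $|t|\le\eps q_0(u)$. As $q_0\le q_j$, we obtain $|\Phi(u)|\le2\eps/\rho$ for every pair. So Lemma \ref{lem:sphere} (2) applies if $3\eps\le c_2\rho$, that is, if $N\le c_4/\sqrt\eps$ for a suitable absolute $c_4$. Let $N$ be the largest perfect square with this property. For small $\eps$ it is large enough for Sections 2 and 3, and $N\ge c_4/(4\sqrt\eps)$. Hence $\rho\le C\eps$, which gives (1).

Consider an algorithm as in (3) with at most $Q$ queries. Fix its random choices so that it succeeds with probability at least $1/2$ under the distribution of Lemma \ref{lem:parity}. By Lemmas \ref{lem:draw} (1) and \ref{lem:G} (4), each query can be answered by $C$ probes. At the end, we probe the tails of the edges whose tubes contain the ray of the output $u$. If the output is an $\eps$-bisector, one of these tails is the target. Lemma \ref{lem:parity} now gives
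\[
C(Q+1)\ge c_1N^m/m .
\]
Since $m\le2^m$ and $m\ge1$, this implies $Q\ge(c/\eps)^{m/2}$ for $\eps\le c$, with a sufficiently small absolute $c$.
\end{proof}

The proof uses only that the answer to a query is determined by the support functions near $\pm u$. So the bound also holds if a query returns all their derivatives at $\pm u$, or the optimal-value functions of \cite{Kawasaki} for the objective $\ip ux$.

\section{Sharpness of the Lower Bound}

In this section, we give an algorithm for arbitrary convex bodies, with no assumption on their size or shape. It repeatedly cuts a region of non-zero degree, as in \cite{CD}. On each cut it refines inner and outer approximations of the bodies, in the manner of Kamenev \cite{Kamenev}. The packing argument goes back to Bronshtein and Ivanov \cite{BI}.

A convex body $A'$ is \textit{consistent} with an unknown body $A$ if all answers obtained so far for $A$ are also valid for $A'$. We write $h'$, $w'$ and $\mu'$ for its functions. Minkowski convex combinations of consistent bodies are consistent.

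\begin{lemma}\label{lem:norm}
With $C^n$ queries, one can find a norm $\nu$ such that $w'\le\nu\le4w'$ for every consistent body $A'$.
\end{lemma}
\begin{proof}
For a query $u_t$, let $p_t$ be the maximizer minus the minimizer. Rescale $u_t$ so that $w(u_t)=\ip{u_t}{p_t}=1$. Choose each of the first $n$ queries orthogonal to the earlier $p_t$. Then both the $u_t$ and the $p_t$ span $\R^n$.

Put $\nu_-(u)=\max_t|\ip u{p_t}|$, and let $\nu_+$ be the norm whose unit ball is the convex hull of the points $\pm u_t$. Then $\nu_-\le w'\le\nu_+$. As long as $\Lambda=\max\nu_+/\nu_->4$, query a vector $u$ attaining this maximum, and rescale it so that $w(u)=1$.

If $\nu_-(u)<1/2$, the new difference $p$ satisfies $\ip u{p-p_t}>1/2$ for all earlier $t$. These differences lie in the unit ball of the norm dual to $w$, so this case occurs at most $5^n$ times. Otherwise $\nu_+(u)\ge\Lambda/2$, and
\[
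w(u-u_t)\ge\nu_+(u-u_t)/\Lambda\ge(\Lambda/2-1)/\Lambda>1/4
\]
for all earlier $t$. This case occurs at most $9^n$ times. At the end, take $\nu=\nu_+$.
\end{proof}

We use Milman's theorem on $M$-ellipsoids \cite[Chapter 7]{Pisier}. For every origin-symmetric convex body $K\subset\R^d$, there is a centered ellipsoid $\mathcal E$ such that $C^d$ translates of $\mathcal E$ cover $K$, and $C^d$ translates of the polar $\mathcal E^\circ$ cover $K^\circ$.

\begin{lemma}\label{lem:learn}
Suppose that $\nu$ has been found. Let $D\subset\R^n\setminus\{0\}$ be a compact convex set of dimension at most $d$, where $d\ge1$, and of $\nu$-diameter at most $r$. For any $\delta>0$, at most $C^d(1+\sqrt{r/\delta})^d$ further queries ensure that the support functions of any two consistent bodies differ by at most $\delta$ on $D$.
\end{lemma}
\begin{proof}
At step $t$, let $L_t(u)$ be the maximum of $\ip ux$ over all points $x$ returned so far. Every consistent body has $h'\ge L_t$. We stop if all of them have $h'\le L_t+\delta$ on $D$. Otherwise, some point $p_t$ of a consistent body satisfies $\max_{u\in D}(\ip u{p_t}-L_t(u))>\delta$. We query a point $u_t$ attaining this maximum, and obtain a maximizer $x_t\in A$.

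(i) If $h(u_t)>L_t(u_t)+\delta/2$, then $\ip{u_t-u_s}{x_t-x_s}>\delta/2$ for all $s<t$.

(ii) If $h(u_s)\le L_s(u_s)+\delta/2$, then for all $t>s$ we have
\[
\ip{u_s}{p_t}\le L_s(u_s)+\delta/2,\qquad\ip{u_t}{p_t}>L_s(u_t)+\delta .
\]
The choice of $u_s$ gives $\ip{u_t-u_s}{p_s}\le L_s(u_t)-L_s(u_s)$. Hence $\ip{u_t-u_s}{p_t-p_s}>\delta/2$.

So the steps of either kind give a family of pairs $(u_t,y_t)$ with $\ip{u_t-u_s}{y_t-y_s}>\delta/2$ for $s\ne t$. All the $y_t$ lie in one unit ball of the norm dual to $\nu$, since the consistent bodies share a returned point and have $w'\le\nu$.

Let $K$ be the unit ball of $\nu$ in the linear space parallel to $D$, and regard the $y_t$ as functionals on this space. After translations, $u_t/r\in K$ and $y_t\in K^\circ$. Use the Euclidean structure given by $\mathcal E$. The pairs fall into $C^{2d}$ classes, in each of which the points $u_t/r+y_t$ lie in a ball of radius $2$. Since $|a+b|^2\ge4\ip ab$, these points are more than $\sqrt{2\delta/r}$ apart. So each class has at most $(1+3\sqrt{r/\delta})^d$ members.
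\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\ge3$ and $0<\eps<1$, a deterministic algorithm finds an $\eps$-bisector of any $n$ convex bodies in $\R^n$ with at most $(C/\eps)^{(n-2)/2}$ queries.
\end{theorem}
\begin{proof}
Find norms $\nu_1,\dots,\nu_n$ by Lemma \ref{lem:norm}. For each $i$, take a symmetric set $\mathcal L_i$ of at most $2\cdot5^n$ linear functionals with $\nu_i/2\le\max_{\lambda\in\mathcal L_i}\lambda\le\nu_i$. For $\lambda\in\mathcal L_i$, put
\[
D_{i,\lambda}=\{u\mid\lambda(u)=1,\ \lambda'(u)\le1\mbox{ for all }\lambda'\in\mathcal L_i\}.
\]
For each $i$ these sets meet every ray, and $1\le\nu_i\le2$ on them. The \textit{size} of a closed convex cone $Y$ is the largest $\nu_i$-diameter of a set $Y\cap D_{i,\lambda}$. It is at most $4$.

Call a set \textit{settled} if $|\mu_i'-\mu_i''|\le\eps\nu_i/8$ on it, for all $i$ and any two consistent tuples. Apply Lemma \ref{lem:learn} with $\delta=\eps/8$ to all sets $\pm(Y\cap D_{i,\lambda})$. If $Y$ has size at most $r$ and lies in a hyperplane, this settles it with at most
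\begin{equation}\label{cost}
C^n\bigl(1+(r/\eps)^{(n-2)/2}\bigr)
\end{equation}
queries. If $Y$ is any closed convex cone of size at most $\eps$, it takes at most $C^n$ queries.

Consider the odd mapping $g=(\mu_i-\mu_n)_{i<n}:S^{n-1}\to\R^{n-1}$. Suppose that the corresponding mapping $g'$ of some consistent tuple vanishes at a point $u$ of a settled set. Then we output $u$ and $t=\mu_n'(u)$. This is an $\eps$-bisector, since $|\mu_i(u)-t|\le\eps\nu_i(u)/8\le\eps w_i(u)/2$.

Until this happens, we maintain a polyhedral cone $Y$ with settled boundary such that $g$ has non-zero degree over $0$ on ${\rm int}\,Y\cap S^{n-1}$. The algorithm knows the degree for any cone with settled boundary. Indeed, Minkowski combinations give a homotopy between any two consistent mappings, and it has no zero on that boundary.

We start with a half-space and settle its boundary. Since $g$ is odd on the equator, the degree is odd by Borsuk's theorem \cite{Borsuk}. To \textit{cut} $Y$ by a hyperplane $H$ through $0$, we settle $Y\cap H$ and keep a half with non-zero degree. Such a half exists by the additivity of the degree. If $H$ misses ${\rm int}\,Y$, we do nothing.

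One \textit{round} makes a cut for each $i$ and each ordered pair $\lambda,\lambda'\in\mathcal L_i$. The hyperplane is $\lambda'=\tau\lambda$, where $\tau$ is the midpoint of the interval $\lambda'(Y\cap D_{i,\lambda})\subset[-1,1]$. We skip the cut if this interval is empty or a point. A round has at most $C^n$ cuts and at least halves the length of each interval. So $Y$ has size at most $2^{2-l}$ after $l$ rounds.

After $l_0=\lceil\log_2(4/\eps)\rceil$ rounds, we settle the whole of $Y$. It contains a zero of $g$, so the algorithm stops. By (\ref{cost}), the total number of queries is at most
\[
C^n\sum_{l=0}^{l_0}\Bigl(1+(2^{2-l}/\eps)^{(n-2)/2}\Bigr).
\]
Since $n\ge3$, this is at most $(C/\eps)^{(n-2)/2}$ with a larger absolute constant $C$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove (\ref{main}). We have not optimized $c$, and the lower bound says nothing about errors larger than $c$.

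\end{document}
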